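\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\f}[2]{f^{#1}_{[#2]}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Sharing Transaction Fees by Later Leader Elections: Dominant Strategies in the Simultaneous-Move Propagation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A blockchain node that forwards a transaction creates competitors for its fee, and a reward for forwarding invites Sybil identities.
Ersoy, Ren, Erkin and Lagendijk proposed a geometric division of the fee for 2-connected networks and nodes of small relative capacity.
We give a rule that needs neither condition, distributes exactly the fee, and uses no knowledge of the topology or the capacities.
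We assume risk-neutral nodes, costless forwarding, and independent, unpredictable leader elections.
In the game where nodes choose their links and identities simultaneously and otherwise run the protocol, forwarding to all neighbors under one identity is then a weakly dominant strategy.
If the client has at least two neighbors, the rule can be set so that every equilibrium informs every reachable node.
The block records two propagation paths, and later elections decide whether a relay common to both receives the fee.
On a 2-connected network of honest nodes, the leader keeps the whole fee at once.
We also prove bounds on the leader's share and on the settlement delay in line networks, and we show that the geometric division admits a profitable Sybil attack at every level of connectivity.
\end{abstract}

\section{Introduction}

This work studies how to divide a transaction fee so that rational nodes forward the transaction and do not create Sybil identities.
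The two goals pull in opposite directions.
A relay must be compensated for the competitors it creates, but a payment for a position on the propagation path can be collected several times under several names.

The known solutions restrict the network and the nodes.
Babaioff et al.\ \cite{babaioff} and Chen and Li \cite{chenli} treat nodes of equal capacity in trees or networks with a similar branching structure.
Ersoy et al.\ \cite{ersoy} divide a fee $F$ along a path of $\ell$ nodes by
\begin{equation}\label{eq:geo}
\f{\ell}{i}=\begin{cases}
F\,C(1-C)^{i-1}&\text{for } i<\ell,\\
F\,(1-C)^{\ell-1}&\text{for } i=\ell.
\end{cases}
\end{equation}
Their main theorem states that, in a 2-connected network, a node propagates without Sybil identities if its capacity is less than $C$ times the capacity that it knows to be informed.
Raising $C$ covers more nodes, but leaves less to the leader.
They also prove that shares depending only on position and path length cannot be Sybil-proof in 1-connected networks while rewarding every relay.

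We make three contributions: 1) a mechanism without the connectivity and capacity conditions, 2) bounds on what other mechanisms can achieve, and 3) a Sybil attack on (\ref{eq:geo}).

Our mechanism, the \emph{race rule}, pays only those relays that the leader cannot bypass.
Let $Z$ be the set of the client's neighbors, let $\pi$ denote capacity, and fix $\theta\in(0,1]$.
Define
\begin{equation}\label{eq:rho}
\rho(Q)=\frac{\theta\,\pi(Z\setminus Q)}{\theta\,\pi(Z\setminus Q)+\pi(Q)}.
\end{equation}
If $Q_i$ consists of the first $i$ unavoidable relays, then under honest play the $i$th one receives $F(\rho(Q_{i-1})-\rho(Q_i))$ in expectation.
The leader receives the remainder.
The ledger does not need to know $\pi$, because (\ref{eq:rho}) is the probability of an event in the subsequent leader elections.

As in \cite{ersoy}, propagation is a simultaneous-move game among risk-neutral nodes that forward at no cost.
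Elections are independent and unpredictable.
We prove that honest forwarding is a best response whichever links and Sybil identities the other nodes fix in advance, provided that they otherwise run the protocol.
This holds in every network and for every capacity distribution.
If the client has at least two neighbors and $\theta<1$, the incentive is strict whenever forwarding informs somebody new, so every equilibrium informs all reachable nodes.
Redundant relays are not paid: when all nodes of a 2-connected network are honest, the leader keeps the fee and the incentive to forward is weak.

We then consider dominant-strategy rules that divide the fee along recorded paths in a line network.
If a relay's share may not fall as the path grows, none of them gives the leader more than the race rule with $\theta=1$.
We also show that a rule which does not know the capacities must wait for later elections, unless it pays nothing to a leader two hops from the client.
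Finally, we show that the Sybil claim for (\ref{eq:geo}) fails in expected reward for every $C\in(0,1)$, in networks of arbitrarily high connectivity.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} fixes the model.
Section~\ref{sec:mech} presents the mechanism and proves the main theorem.
Section~\ref{sec:limits} contains the attack and the bounds.

\section{Related Work}\label{sec:related}

Babaioff et al.\ \cite{babaioff} identified the propagation problem in Bitcoin.
For forests of $d$-ary trees with $d\ge3$ and equal capacities, they obtained Sybil-free propagation by iterated removal of dominated strategies, with a constant number of initially informed nodes and constant expected overhead.
They left other networks and unequal capacities open.
They also ruled out dominant strategies for rewards determined by positions on the path.
Our rule is outside that class.
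The strategy spaces differ as well: their nodes may react to the length of the received path, while in our game only the deviating node may do so.

Abraham et al.\ \cite{solidus} let each relay choose its own charge.
Chen and Li \cite{chenli} analyzed such a market with equal capacities.
They proved that full propagation is an equilibrium in $d$-ary trees with $d\ge3$, and in networks where each player lies on all shortest paths to at least three of its neighbors.
Fassman et al.\ \cite{fassman} recently priced dissemination in a model with a planner and without multi-hop topology.
The closest work is \cite{ersoy}.
We take from it the expected-reward model, the comparison between a relay's share and its reward from withholding, and the permanence condition.

Several of our ingredients come from other settings.
Lotteries weighted by contribution appear in Douceur and Moscibroda \cite{lottery}.
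In the mechanism of Zheng et al.\ \cite{zheng}, the remaining budget is inversely proportional to the cumulative contribution, which is the same form as (\ref{eq:rho}).
Their sponsor observes the contributions and the entire active network, and their guarantee against general Sybil attacks is approximate when referrals are rewarded.
Rewards for unavoidable nodes, or \emph{dominators}, are used in diffusion auctions \cite{idm}, and Chen et al.\ \cite{spauction} relate dominators to Sybil attacks.
Bitcoin-NG \cite{ng} pays part of a fee to the next leader, for a different purpose.
What we add is the use of later elections to pay dominators according to capacities that the ledger never learns, together with the resulting dominance theorem.

\section{Blockchain Model and Notations}\label{sec:model}

\noindent\textbf{Network.}
The network $G$ is a finite directed graph on a set of nodes and a client $c$.
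Parallel links are allowed, and an undirected link counts as two opposite links.
Every node is reachable from $c$.
The client sends a transaction $T$ with fee $F>0$ to its out-neighbors, called \emph{seeds}.
An undirected network is $\kappa$-connected if it stays connected after removing any set of fewer than $\kappa$ vertices, where $c$ counts as a vertex.

\noindent\textbf{Leader election.}
Node $v$ has capacity $\pi(v)>0$, and the capacities sum to one.
The client has none.
In each round, $v$ is elected with probability $\pi(v)$, independently of the past.
Nobody can predict the leaders of later rounds.
The first elected node that holds $T$ includes it in a block.
Thus the node that includes $T$ is drawn from the informed nodes in proportion to capacity, as in \cite{ersoy}.
Each round also has an independent public coin that shows heads with probability $\theta$.
No coin is needed for $\theta=1$.

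\noindent\textbf{Identities.}
A node can create any number of identities (public keys).
When elected, it signs its block under one of them.
A \emph{receipt} $(a,b)$ is an unforgeable signature of $a$ on $T$ and $b$.
Paths of receipts are always simple.

\noindent\textbf{Plans.}
The nodes simultaneously choose \emph{plans}.
A plan of $v$ consists of:
\begin{enumerate}
\item a finite set of identities, with weights $w(a)\ge0$ that sum to $\pi(v)$, and a set of internal arcs among them;
\item for each incoming link, a set of \emph{receivers}, from which all identities of $v$ are reachable by internal arcs;
\item for each outgoing link, a possibly empty set of \emph{signers}.
\end{enumerate}
Here $w(a)$ is the probability that $a$ signs the block of a round, independently across rounds.
The receivers on a link from $c$ must have positive total weight.
The \emph{honest plan} has one identity, which signs on every outgoing link.

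The plans define an \emph{identity graph} $H$.
It has the internal arcs and, for each link, all arcs from its signers to its receivers.
The client signs on all its links.
A node is \emph{informed} if its identities are reachable from $c$ in $H$.
A node that follows a plan runs Algorithm~\ref{alg} below on its arcs and includes $T$ when it can.
Propagation among these nodes finishes before the first round.
Forwarding is free, and nodes maximize their expected reward from $T$.

\noindent\textbf{Deviations.}
We allow a deviating node more than a change of plan.
It may name any receivers, sign any receipts, send or suppress messages on its links at any time, and decline to include $T$.
It may see the current leader before acting, and choose its identity after being elected.
It cannot forge signatures, create links, or influence the elections and coins.
We say that \emph{honesty is dominant} if, for every node and all plans of the other nodes, no deviation earns more than the honest plan.

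We also use the following terms.
\begin{itemize}
\item $Z$: the set of identities that receive from $c$. The client lists $Z$ in $T$.
\item \emph{Dominator} of $b$: a vertex other than $c$ and $b$ that lies on every path from $c$ to $b$ in a given graph.
\item \emph{Certificate} of $b$: a pair $(P_1,P_2)$ of paths of receipts from $c$ to $b$. The two paths may coincide.
\item \emph{Creditors} of that certificate: the identities other than $c$ and $b$ on both paths, in their order along $P_1$.
\end{itemize}

\section{Incentive Mechanism}\label{sec:mech}

Each identity keeps a certificate with as few creditors as it can find, using Algorithm~\ref{alg}.
A block that includes $T$ must contain a certificate of the identity that signs the block.

\begin{algorithm}[ht]
\caption{Propagation at identity $b$}\label{alg}
\begin{algorithmic}
\State Receive a valid receipt $(a,b)$ and, if $a\ne c$, a valid certificate of $a$.
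\State Let $J$ be the graph formed by these and by the stored certificate, if any.
\State Find a certificate of $b$ in $J$ whose creditors are the dominators of $b$ in $J$.
\If{none is stored, or the new one has fewer creditors}
\State Store it and send it, with receipts, on all outgoing arcs.
\EndIf
\end{algorithmic}
\end{algorithm}

\noindent\textbf{The race rule.}
If the certificate in the block has no creditors, the leader receives $F$ immediately.
Otherwise a \emph{window} opens in the next round.
Its last round is the first one whose block is signed by an identity in $Z$ and whose coin shows heads.
An identity is \emph{marked} if it signs a block in the window.
The whole fee goes to the marked creditor that is nearest to the client on $P_1$.
If no creditor is marked, it goes to the leader who included $T$.

Under any plans the window has expected length $1/(\theta w(Z))$, so exactly $F$ is paid with probability one.
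If a deviation keeps the window open forever, nobody is paid.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, the race rule has the following properties for every network, all capacities, and every $\theta\in(0,1]$.
\begin{enumerate}
\item Whatever plans the other nodes follow, the honest plan maximizes a node's expected reward over all deviations.
\item Suppose that there are at least two seeds and $\theta<1$.
A plan that leaves uninformed a node which the honest plan would inform is strictly worse.
In every pure or mixed Nash equilibrium of the game of plans, all nodes are informed with probability one.
\item Suppose that all nodes are honest and the leader who includes $T$ has dominators $a_1,\dots,a_m$ in $G$, in this order.
Put $Q_i=\{a_1,\dots,a_i\}$ and $Q_0=\emptyset$.
The expected share of $a_i$ is $F(\rho(Q_{i-1})-\rho(Q_i))$, and that of the leader is $F\rho(Q_m)$.
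If $G$ is 2-connected, the leader receives $F$ immediately.
\end{enumerate}
\end{theorem}

The proof occupies the next four subsections.
We first determine the creditors, then bound a node's reward for a fixed leader, and then average over leaders.
The shares are computed last.

\subsection{Certificates}

Part (a) of the next lemma is a known consequence of Menger's theorem; see \cite{gt} for a stronger statement.
Part (b) adapts the standard iterative computation of dominators \cite{chk}.

\begin{lemma}[Certificate Lemma]\label{lem:cert}
(a) If $b$ is reachable from $c$ in a graph $J$, then $J$ contains a certificate of $b$ whose creditors are exactly the dominators of $b$ in $J$.

(b) Let $P$ be a path from $c$ to $b$ in the identity graph, all of whose identities belong to nodes that follow their plans.
From the first round on, $b$ holds a certificate whose creditors all lie on $P$.

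(c) If all nodes follow plans, the creditors of each informed identity are exactly its dominators in $H$.
\end{lemma}
\begin{proof}
(a) If $(c,b)$ is an arc, use it twice.
Otherwise allow two units of flow through each dominator, one unit through each other vertex except $c$ and $b$, and any amount through arcs.
A vertex set separating $b$ from $c$ either has at least two elements or is a single dominator.
By the max-flow min-cut theorem there is an integral flow of value two.
Discarding its cycles leaves two paths whose common internal vertices are dominators.
Conversely, every dominator lies on both paths.

(b) The graph $J$ in Algorithm~\ref{alg} contains the stored certificate.
Hence the creditor set of an identity can only shrink, and each identity sends finitely many messages.
Write $P=(c,b_1,\dots,b_s)$.
The identity $b_1$ obtains a certificate without creditors.
Suppose that $b_i$ stores, and therefore sends, a certificate whose creditors lie in $\{b_1,\dots,b_{i-1}\}$.
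When $b_{i+1}$ processes it, $J$ contains both of its paths and the arc $(b_i,b_{i+1})$.
So every dominator of $b_{i+1}$ in $J$ lies in $\{b_1,\dots,b_i\}$.
These dominators are the creditors of $b_{i+1}$ after the step, whether or not it replaces its certificate.
The claim follows by induction.

(c) Every dominator is a creditor.
By (b), every creditor lies on every path and is therefore a dominator.
\end{proof}

\subsection{Sybil-Proofness}

Fix a node $n$ and the plans of all other nodes.
Let $H^*$ be the identity graph when $n$ is honest, and write $n$ also for its single identity.
If $n$ is not informed in $H^*$, it never obtains $T$ and earns nothing under any deviation.
Assume from now on that it is informed, and define:
\begin{itemize}
\item $K$: the nodes other than $n$ that are informed when $n$ sends nothing;
\item $D$: the nodes outside $K\cup\{n\}$ that are informed in $H^*$;
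\item $Q$: the dominators of $n$ in $H^*$;
\item $Y$: the identities in $Z\setminus Q$ that do not belong to $n$.
\end{itemize}
None of these sets depends on the behavior of $n$.
Since the other nodes send only along their arcs, no deviation brings $T$ to a node outside $K\cup D\cup\{n\}$.
Put
\begin{gather*}
x=\pi(n),\qquad k=\pi(K),\qquad d=\pi(D),\\
q=w(Q),\qquad A=\theta\,w(Y),
\end{gather*}
and
\begin{equation}\label{eq:Lr}
L=\begin{cases}1&\text{if }Q=\emptyset,\\[2pt] \dfrac{A}{A+q}&\text{otherwise,}\end{cases}
\qquad r=\frac{x}{A+q+x}\,L.
\end{equation}
If $Q\neq\emptyset$, then $n$ is not a seed.
In that case $A+q\ge\theta w(Z)>0$, so $L$ is well defined.

\begin{lemma}[Sybil Lemma]\label{lem:sybil}
Consider any deviation of $n$, and condition on the history up to and including the block that contains $T$.
The probability that $n$ receives the fee is zero if the leader of that block is in $K$, at most $r$ if the leader is in $D$, and at most $L$ if the leader is $n$.
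The honest plan attains all three values.
\end{lemma}
\begin{proof}
If the leader is in $K$, its identity is reachable by a path that avoids the identities of $n$.
By Lemma~\ref{lem:cert}(b), none of them is a creditor, so $n$ is not paid.

Let the leader be $n$ or a node of $D$.
Each path of its certificate contains an identity of $n$.
Consider the part of the path up to the first such identity.
Its receipts are signed by $c$ or by nodes that follow their plans.
After renaming the last vertex, this part is a path from $c$ to $n$ in $H^*$, and so it contains $Q$.
Hence all members of $Q$ are creditors, and they precede all identities of $n$ on $P_1$.

Let $E_1$ be the event that no member of $Q$ is marked.
Let $E_2$ be the event that $E_1$ holds and $n$ is elected during the window.
By the previous paragraph, $n$ is paid as the leader only on $E_1$.
For a leader in $D$ it needs a marked identity of its own, so it is paid only on $E_2$.

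To compute the probabilities, distinguish three disjoint kinds of later rounds.
A \emph{stop round} is signed by an identity in $Y$ and has a coin showing heads.
A \emph{$Q$-round} is signed by an identity in $Q$.
In an \emph{$n$-round}, the node $n$ is elected.
Their probabilities are $A$, $q$ and $x$, independently of the history and of the actions of $n$.
The window contains no round after the first stop round.
It can end earlier only in a $Q$-round or, if $n$ is a seed, in an $n$-round.

If $Q=\emptyset$, then $E_1$ is certain, and $E_2$ holds exactly when an $n$-round precedes every stop round.
This has probability $x/(A+x)=r$.
If $Q\ne\emptyset$, then $n$ is not a seed.
Now $E_1$ holds exactly when a stop round precedes every $Q$-round, which has probability $L$.
The event $E_2$ holds exactly when the first round of the three kinds is an $n$-round and, after it, a stop round precedes every $Q$-round.
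This has probability $r$.

It remains to show that these events suffice when $n$ is honest.
If $n$ is the leader, its creditor set is $Q$ by Lemma~\ref{lem:cert}(c), so it is paid on $E_1$.
Suppose that the block is signed by an identity $b$ of a node in $D$.
Then $n$ dominates $b$ and is a creditor.
Let $a$ be a creditor before $n$.
The part of $P_1$ from $n$ to $b$ avoids $a$, so a path from $c$ to $n$ avoiding $a$ would give a walk from $c$ to $b$ avoiding $a$.
This is impossible because $a$ dominates $b$.
Thus $a\in Q$, and $n$ is paid on $E_2$.
\end{proof}

\subsection{Incentive Compatibility}

By Lemma~\ref{lem:sybil}, the honest plan earns $FU$, where
\begin{equation}\label{eq:U}
U=\frac{xL+dr}{k+x+d}.
\end{equation}
A deviation can still change who includes $T$.
The next lemma shows that this does not help.

\begin{lemma}[Withholding Lemma]\label{lem:with}
Put $\sigma=k-A-q$.
Then $\sigma\ge(1-\theta)w(Y)\ge0$.
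A deviation that leaves nodes of $D$ with total capacity $\delta\ge0$ without $T$ throughout the first round earns at most
\[
F\,(U-\delta r\sigma).
\]
\end{lemma}
\begin{proof}
The sets $Y$ and $Q$ are disjoint.
Their members are reachable from $c$ without passing through $n$, so they belong to nodes of $K$.
Hence $k\ge w(Y)+q$, which gives the bound on $\sigma$.
By (\ref{eq:Lr}) we have $xL=r(A+q+x)$.
Since $k+x+d\le1$,
\begin{equation}\label{eq:gap}
r-U=\frac{r(k+x)-xL}{k+x+d}=\frac{r\sigma}{k+x+d}\ge r\sigma .
\end{equation}
In particular, $L\ge r\ge U\ge0$.

Let $FX$ be the reward of $n$ under the deviation, and let $M_t$ be the event that $T$ is included in round $t$.
Condition on a history before round $t$ in which $T$ has not been included.
In round $t$, a node of $K$ includes $T$ with probability exactly $k$.
The node $n$ does so with some probability $x_t\le x$, and a node of $D$ with some probability $d_t\le d$.
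By Lemma~\ref{lem:sybil}, the conditional expectation of $(X-U)\mathbf 1_{M_t}$ is at most
\[
-kU+x_t(L-U)+d_t(r-U).
\]
By (\ref{eq:U}), this expression is zero when $x_t=x$ and $d_t=d$.
It is therefore at most $-(d-d_t)(r-U)\le0$.
Moreover, $d-d_1\ge\delta$, and $X=0$ if $T$ is never included.
Summing over $t$ gives
\[
\E X-U\Pr[T\text{ is included}]\le-\delta(r-U).
\]
The lemma follows from $U\ge0$ and (\ref{eq:gap}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1 and 2]
Part 1 is Lemma~\ref{lem:with} with $\delta=0$.

For part 2, we first show that $w(Y)>0$.
If $n$ is a seed, then $Q=\emptyset$, and $Y$ contains the receivers of another seed on its link from $c$.
These have positive weight.
Suppose that $n$ is not a seed.
Then $Q$ contains at most one member of $Z$: of two members on a path to $n$, the earlier can be bypassed by the arc from $c$ to the later.
Since $Z$ has at least two identities of positive weight, again $w(Y)>0$.

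Thus $A>0$ and $r>0$, and $\theta<1$ gives $\sigma>0$.
Every plan of $n$ leaves $K\cup\{n\}$ informed.
A plan that informs fewer nodes than the honest plan therefore has $\delta>0$ in Lemma~\ref{lem:with}, and it is strictly worse.

Now consider a Nash equilibrium.
For each node, the gain from switching to the honest plan is nonnegative in every realized profile, and its expectation is at most zero.
So all these gains vanish with probability one.
In a profile with an uninformed node, some link leads from an informed node $n$ to an uninformed one, because the seeds are informed and all nodes are reachable.
The gain of this $n$ is positive.
Such profiles therefore have probability zero.
\end{proof}

\noindent\textbf{Remark I.}
Take two seeds of capacity $0.1$, one of which is the only route to the remaining capacity $0.8$, and let all other nodes be honest.
That seed earns $F/2$ by withholding.
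Under (\ref{eq:geo}) with $C=1/4$, honest forwarding earns it $0.3F$.
Under the race rule with $\theta=1/2$, we have $r=2/3$, and honest forwarding earns $19F/30$.

\subsection{Fee Sharing Function}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
When all nodes are honest, we may identify nodes with identities.
By Lemma~\ref{lem:cert}(c), the creditors are $a_1,\dots,a_m$.
No member of $Q_i$ is marked exactly when a node of $Z\setminus Q_i$ is elected with a coin showing heads before any member of $Q_i$ is elected.
This has probability $\rho(Q_i)$.
The relay $a_i$ is paid when this event holds for $Q_{i-1}$ but fails for $Q_i$.
The leader is paid when it holds for $Q_m$.
The events are nested, which gives the stated shares.
In a 2-connected network no node has a dominator, so $m=0$.
\end{proof}

With at least two seeds, $\pi(Z\setminus Q_i)>0$ for every $i$, so all these shares are positive.
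In a tree, every node on the path is then rewarded in expectation.
The Impossibility Lemma of \cite{ersoy} excludes this for Sybil-proof shares that depend only on position and length.

Because Theorem~\ref{thm:main} has no capacity condition, it also applies to coalitions.

\begin{corollary}\label{cor:coal}
Let a set $S$ of nodes pool its keys, messages and rewards, while the other nodes follow plans.
Its joint reward is maximized by forwarding on all links under one common identity.
If $G$ is $\kappa$-connected with $\kappa\ge2$, the other nodes are honest, and $|S|<\kappa$, then $S$ cannot earn more than its members do by being honest separately.
\end{corollary}
\begin{proof}
Contract $S$ to one node and apply Theorem~\ref{thm:main}.
Under the additional assumptions, all other nodes are informed without $S$.
Hence $d=0$ and $k+x=1$, so $U=xL\le\pi(S)$.
When everybody is honest, each node $v$ earns $F\pi(v)$ by part 3.
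\end{proof}

A coalition that separates the network can gain by merging, since it then becomes a dominator.
It gains nothing further by withholding.

\subsection{Discussion}

\noindent\textbf{Integration.}
A block stores two paths for each transaction, where a signature chain stores one.
An identity whose first certificate has $m$ creditors sends at most $m+1$ certificates on each arc.
The window delays only the payment of the fee, and only if there are creditors.

\noindent\textbf{Public capacities.}
If weights are fixed and public, as stakes may be, the ledger can pay the expected shares immediately, with $w$ in place of $\pi$ in (\ref{eq:rho}).
Expected rewards are unchanged for every profile of plans, so the guarantees for the game of plans carry over.

\noindent\textbf{Redundant links.}
A node is indifferent about a link whose removal leaves the informed set and its own reward unchanged.
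Link failures remove this indifference.
Suppose that, after plans are chosen, each link not leaving $c$ fails independently with a probability in $(0,1)$.
Lemmas~\ref{lem:sybil} and \ref{lem:with} apply to every surviving network, since they do not require all nodes to be reachable.
Assume two or more seeds, $\theta<1$, and honest other nodes.
Then it is strictly worse to close a link that lies on a path from $c$ containing only one seed.
Indeed, with positive probability only that path and the client's links survive, and then $\delta>0$.

\section{Limits of Other Mechanisms}\label{sec:limits}

\subsection{Geometric Shares}

The argument in \cite{ersoy} observes that a Sybil identity makes a relay's path less likely to be chosen.
It does not weigh this loss against the additional share, which can be larger.

\begin{lemma}[Ring Lemma]\label{lem:ring}
Let $C\in(0,1)$ and $\kappa\ge2$.
There are a $\kappa$-connected network with equal capacities and a node $n$ satisfying the capacity condition of \cite{ersoy} with the following property.
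Under (\ref{eq:geo}), if all other nodes forward and record their shortest paths, then $n$ strictly gains by inserting one Sybil identity.
\end{lemma}
\begin{proof}
Choose integers $j>1/C$ and $h$ with $(h-j)(1-C)>2-C$.
Arrange cliques $B_0,\dots,B_{2h}$ in a ring, and join consecutive cliques completely.
Let $B_j=\{n\}$, let every other clique have $\kappa$ vertices, and put $c$ in $B_0$.
After fewer than $\kappa$ deletions, the cliques other than $B_j$ are nonempty and form a connected chain, to which $n$ is attached if it remains.
So the network is $\kappa$-connected.
The node $n$ knows that the $j$ nodes on its path are informed, and its own capacity is a fraction $1/j<C$ of theirs.

For a leader in $B_i$ with $i>j$, the shortest path through $n$ has length $i$, and the shortest path avoiding $n$ has length $2h+1-i$.
As an honest relay, $n$ therefore receives $\alpha=FC(1-C)^{j-1}$ exactly when $j<i\le h$.
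Suppose that $n$ inserts one identity whenever it forwards.
Its path is still strictly shorter for $j<i\le h-1$, and it then receives $(2-C)\alpha$.
The informed set and its reward as the leader are unchanged.
The deviation is profitable because $(h-j-1)(2-C)>h-j$.
\end{proof}

\subsection{Share of the Leader and Settlement Delay}

A \emph{path rule} divides exactly $F$, in nonnegative shares, among the identities on one or more recorded paths from $c$ to the leader, excluding $c$.
The expected shares are a function of $Z$, the recorded paths, and the weights of all identities.
In particular, the rule cannot see who owns an identity.

A path rule is \emph{permanent} if, for a single recorded path, the expected share of a relay does not decrease when the path is extended.
It is \emph{blind} if it computes the shares only from $Z$, the paths, independent coins, and the signers of the next $\tau$ blocks, where $\tau$ is an almost surely finite stopping time.
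The race rule and (\ref{eq:geo}) are both permanent and blind; the latter has $\tau=0$.

A \emph{line network} has the links $c\to v_1\to\dots\to v_m$ and $c\to y\to y'$, with $m\ge2$ and any capacities.
Put $W=\pi(y)$ and $S_i=W+\pi(v_1)+\dots+\pi(v_i)$, so that $S_0=W$.
Let $\f{j}{i}$ be the expected share of $v_i$ when $v_j$ includes $T$ and every node has one identity.

\begin{theorem}\label{thm:lower}
Consider a path rule under which honesty is dominant for all networks and capacities.
The following hold in every line network.
\begin{enumerate}
\item $\f{2}{2}\le FW/S_1$.
If the rule is permanent, then $\f{j}{j}\le FW/S_{j-1}$ for all $j\le m$.
The race rule with $\theta=1$ attains these bounds.
\item If the rule is blind, $m=3$, and $v_3$ includes $T$, then
\[
\E\tau\ge\frac{\f{2}{2}}{F\,S_2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $i<m$.
Let $v_1,\dots,v_{i-1}$ be honest, and let $y$ and $v_{i+1}$ forward nothing.
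By withholding, $v_i$ earns $\f{i}{i}\pi(v_i)/S_i$.
By forwarding, it earns the average of this value and $\f{i+1}{i}$, with positive weights $S_i$ and $\pi(v_{i+1})$.
Dominance therefore gives
\begin{equation}\label{eq:need}
\f{i+1}{i}\ge\f{i}{i}\,\frac{\pi(v_i)}{S_i}.
\end{equation}

\emph{Part 1.}
The shares sum to $F$.
If those of $v_1,\dots,v_{i-1}$ do not decrease when the path is extended, then
\[
\f{i+1}{i+1}\le\f{i}{i}-\f{i+1}{i}\le\f{i}{i}\,\frac{S_{i-1}}{S_i}.
\]
For $i=1$ this requires no permanence.
Starting from $\f{1}{1}=F$ and multiplying gives the bounds.
For the race rule with $\theta=1$, we have $\rho(\{v_1,\dots,v_{j-1}\})=W/S_{j-1}$.

\emph{Part 2.}
Form a network $G'$ by deleting $v_2$, adding the link $v_1\to v_3$, and giving the capacity of $v_2$ to $y'$.
Let $y$ forward nothing.
We first adapt the argument of the Impossibility Lemma in \cite{ersoy}.
Let $g_1$ and $g_3$ be the expected shares of $v_1$ and $v_3$ in $G'$ when both are honest and $v_3$ includes $T$.
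Either of them can insert an identity of weight zero between the two, and we take it to be the key that $v_2$ has in the line network.
The input of the rule has the same distribution in both cases.
Let $e_1,e_2,e_3$ be the resulting expected shares along the path.

Neither deviation changes the informed nodes or the deviator's reward from other leaders.
Dominance thus gives $e_1+e_2\le g_1$ and $e_2+e_3\le g_3$.
Adding these yields $F+e_2\le F$.
So the middle identity almost surely receives nothing in $G'$.

Couple the two networks by using the same coins and replacing each later election of $v_2$ by an election of $y'$.
If $v_2$ is not elected in the $\tau$ observed rounds of the line network, the two runs read the same input, stop together and pay the same shares.
The event $\{\tau\ge t\}$ is independent of the $t$th election.
Hence
\[
\f{3}{2}\le F\sum_{t\ge1}\Pr[\tau\ge t]\,\pi(v_2)=F\,\pi(v_2)\,\E\tau .
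\]
Combining this with (\ref{eq:need}) for $i=2$ completes the proof.
\end{proof}

\noindent\textbf{Remark II.}
By part 2, a blind dominant-strategy rule that always settles at once has $\f{2}{2}=0$.
The race rule with $\theta=1$ has $\E\tau=1/S_1$, while any blind dominant-strategy rule with the same $\f{2}{2}$ needs $\E\tau\ge W/(S_1S_2)$.
The ratio $S_2/W$ tends to one as the two relays become small compared with $y$.

\noindent\textbf{Remark III.}
Part 2 of Theorem~\ref{thm:main} needs two seeds under any path rule.
A sole seed earns the entire fee by withholding, so withholding is an equilibrium.

\section{Conclusion}

We gave a fee sharing rule under which honest forwarding is weakly dominant in the simultaneous-move propagation game, for all networks and capacities.
It relies on independent, unpredictable elections, which let the ledger pay a relay according to its capacity without learning that capacity.
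With at least two seeds and $\theta<1$, every equilibrium informs all nodes.
With $\theta=1$, the leader's share in line networks is the largest possible among permanent path rules with dominant honesty.

\noindent\textbf{Future work and open questions.}
Our dominance theorem does not cover opponents who react to a node's forwarding or who suppress certificates, although neither helps a single deviator.
Forwarding costs and leader schedules known several rounds ahead also remain to be studied.
Finally, we do not know whether redundant relays can be rewarded on every network while honesty stays dominant and exactly the fee is paid.

\end{document}
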